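# Complex majorants and optimal convergence balls of Newton's method for monotone generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for $0\in F(x)+T(x)$ in a real Hilbert space, where $T$ is maximal monotone and $F'$ is strongly monotone at a solution. We bound the error by a scalar problem for complex-valued curves. This contains J. Wang's convergence theorem under the radius Lipschitz condition with $L$-average and improves it in two ways. First, we find the optimal convergence radius when the norms of the radial increments of $F'$ are bounded by any two-point modulus that tends to zero at the diagonal. For a center constant $L_0$ and a radius constant $L\ge L_0$, it is $2(L+L_0)/(L_0(5L+L_0))$. Second, we allow separate bounds $L_-$ and $L_+$ on the decrease and the increase of $F'$ along rays. For constant bounds with $L_-+L_+>0$, we determine the optimal radius in all cases. If $L_->0$, it equals $2/(3L_-)$ exactly when $L_+/L_-\le(3-2\ln2)/(2\ln2-1)=4.177\ldots$. Beyond this threshold, the extremal Newton sequences rotate in a plane.

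*Mathematics Subject Classification:* 49J40, 65J15, 47H05.
*Key words:* Newton's method, generalized equation, convergence ball, two-sided Lipschitz condition, uniqueness ball.

## 1. Introduction

A basic question about Newton's method is how far from a solution it may be started. For equations whose derivative has normalized Lipschitz constant $L$, the answer is the radius $2/(3L)$ of Traub and Woźniakowski [8]. X. Wang [11] replaced the constant by a function, and thereby treated this result and Smale's $\gamma$-theory together. Ferreira [3] gave a formulation by majorant functions. A center Lipschitz constant $L_0\le L$ yields the radius $2/(5L_0)$ on its own (cf. [12]) and the radius $2/(2L_0+L)$ of Argyros [1] when combined with $L$.

Let $H$ be a real Hilbert space, $F$ a Fréchet differentiable map and $T:H\rightrightarrows H$ a maximal monotone operator. We consider the problem
$$0\in F(x)+T(x)\tag{1.1}$$
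and the generalized Newton method [5, 9]
$$0\in F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1}),\qquad k=0,1,\dots.\tag{1.2}$$
J. Wang [10, Theorem 3.3] assumed that $F'$ is strongly monotone at a solution $x^*$ and satisfies the radius Lipschitz condition with a nondecreasing average $L$. The conclusion is that (1.2) converges quadratically on $\mathbf B(x^*,\bar r)$ whenever
$$\int_0^{\bar r}\Big(1+\frac u{\bar r}\Big)L(u)\,du\le1.\tag{1.3}$$
Silva [7] recast this theorem with majorants and showed that the largest such radius is optimal under that hypothesis. Argyros and George [2] refined the majorants by restricting the domain. Ferreira and Silva [4] treated strongly regular problems in Banach spaces, on a ball no larger than the one given by the majorant.

A larger ball therefore requires finer information on $F'$. The results above measure the variation of $F'$ only by norms, which cannot distinguish a growing derivative from a decreasing one. We attach to $F'$ a family of curves in $\mathbb C$ and estimate each Newton step by one such curve (Theorem 3.1). This has two main consequences.

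1. For every two-point modulus that bounds the norms of the radial increments of $F'$ and tends to zero at the diagonal, we obtain the optimal radius and the exact worst error of one step (Theorems 3.2 and 4.1). The theorems of [10] and [7] are special cases. The radii $2/(2L_0+L)$ and $2/(5L_0)$ are both strictly improved whenever $L_0<L$.
2. With separate lower and upper bounds on the increments, we obtain a radius that can exceed the best norm-based one (Theorem 3.3 and Example 6.4). For constant bounds we prove that it is always optimal (Theorem 4.2). The usual two-cycles on a line do not suffice for this, and we construct rotating orbits in the plane.

Optimality is claimed only in the cases covered by Section 4.

The monotonicity inequality in the proof of Theorem 3.1 is the one used in [10]. The odd functions in Theorem 4.1 follow the classical examples in [3, 8, 11]. Our description of an operator by a plane set is a variant of the scaled relative graph of Ryu, Hannah and Yin [6].

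Section 2 introduces the conditions on $F'$. Sections 3 and 4 treat the convergence ball and its optimality, Section 5 treats uniqueness, and Section 6 contains applications.

## 2. Notions and preliminaries

Throughout, $0<R\le\infty$, the map $F$ is Fréchet differentiable on the open ball $\mathbf B(x^*,R)$, the point $x^*$ solves (1.1), and there is $\mu>0$ with
$$\langle F'(x^*)v,v\rangle\ge\mu\|v\|^2\qquad(v\in H).\tag{2.1}$$
Under the assumptions of [10] one may take $\mu=1/\|\widehat{F'(x^*)}^{-1}\|$, where the hat denotes the symmetric part. For a unit vector $h$ we write
$$E_h(t):=\mu^{-1}\big(F'(x^*+th)-F'(x^*)\big),\qquad 0\le t<R.$$

**Lemma 2.1** ([9, Lemma 2.2]). *Let $A$ be a bounded linear operator with $\langle Av,v\rangle\ge\alpha\|v\|^2$ for all $v$ and some $\alpha>0$. Then for each $y\in H$ the inclusion $y\in Ax+T(x)$ has exactly one solution.*

For a bounded linear operator $G$, put
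$$\mathcal W(G):=\{\langle Gv,v\rangle+i\langle Gw,v\rangle:\ \|v\|=1,\ w\perp v,\ \|w\|\le1\}\subset\mathbb C.$$

**Lemma 2.2.** *Let $c\in\mathbb R$ and $d\ge0$. Then $\mathcal W(G)$ lies in the closed disc with center $c$ and radius $d$ if and only if $\|G-cI\|\le d$.*

*Proof.* Fix a unit vector $v$ and write $(G-cI)^*v=\alpha v+w_0$ with $w_0\perp v$. The corresponding points of $\mathcal W(G)-c$ are $\alpha+i\langle w,w_0\rangle$. Their largest modulus is $\|(G-cI)^*v\|$. Now take the supremum over $v$. ∎

**Definition 2.3.** Let sets $K(s,t)\subset\mathbb C$ be given for $0\le s<t<R$. A *profile* is a continuous function $\zeta:[0,R)\to\mathbb C$ such that $\zeta(0)=0$ and $\zeta(t)-\zeta(s)\in K(s,t)$ whenever $s<t$. We call $K$ a *complex majorant* of $F'$ if:

- (a) for each unit vector $h$, the map $E_h$ is norm continuous and $\mathcal W(E_h(t)-E_h(s))\subset K(s,t)$ whenever $s<t$;
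- (b) $b(t):=\sup\{|\zeta(s)|:\zeta\text{ a profile},\ s\le t\}$ is finite for $t<R$ and tends to $0$ as $t\to0$.

By (a), if $\|h\|=\|v\|=1$, $w\perp v$ and $\|w\|\le1$, then
$$\zeta_{h,v,w}(t):=\langle E_h(t)v,v\rangle+i\langle E_h(t)w,v\rangle\tag{2.2}$$
is a profile.

**Definition 2.4.** In both conditions below, $h$ ranges over the unit vectors and $0\le s<t<R$.

(a) Let $\omega:[0,R)^2\to[0,\infty)$ be symmetric, with $\omega(t,t)=0$ and $\omega(s,t)\to0$ as $s\to t$ for each $t$. We say that $F'$ satisfies the *$\omega$-condition* if
$$\|E_h(t)-E_h(s)\|\le\omega(s,t).$$

(b) Let $L_-,L_+$ be locally integrable real functions on $[0,R)$ with $L_-+L_+\ge0$, and put $c:=(L_+-L_-)/2$ and $d:=(L_++L_-)/2$. We say that $F'$ satisfies the *$(L_-,L_+)$-condition* if
$$\Big\|E_h(t)-E_h(s)-\Big(\int_s^tc(u)\,du\Big)I\Big\|\le\int_s^td(u)\,du.$$

For self-adjoint increments, condition (b) reads
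$$-\Big(\int_s^tL_-\Big)I\preceq E_h(t)-E_h(s)\preceq\Big(\int_s^tL_+\Big)I.$$
The radius Lipschitz condition of [10] is the case $\omega(s,t)=|\int_s^tL|$ of (a), and also the case $L_-=L_+=L$ of (b).

By Lemma 2.2, each of the two conditions gives a complex majorant consisting of discs. In case (a) let
$$\delta(s,t):=\inf\Big\{\sum_{j=1}^l\omega(s_{j-1},s_j):\ l\ge1,\ s_0=s,\ s_l=t,\ s_j\in[0,R)\Big\}.$$
This is a pseudometric with $\delta\le\omega$, and hence it is continuous. The profiles are exactly the functions with $\zeta(0)=0$ and $|\zeta(t)-\zeta(s)|\le\delta(s,t)$. In case (b) they are the locally absolutely continuous functions with $\zeta(0)=0$ and $|\zeta'-c|\le d$ almost everywhere. Definition 2.3(b) follows in both cases.

## 3. Convergence ball

Let $K$ be a complex majorant of $F'$. For $0<t<R$ and a profile $\zeta$, set
$$D_\zeta(t):=\zeta(t)-\frac1t\int_0^t\zeta(s)\,ds.$$
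Taking suprema over all profiles, define
$$\Delta(t):=\sup_\zeta|D_\zeta(t)|,\qquad \Gamma(t):=\sup_\zeta\big(|D_\zeta(t)|-\operatorname{Re}\zeta(t)\big).$$
Finally, let
$$\rho:=\sup\Big\{r\in(0,R):\sup_{0<t\le r}\Gamma(t)<1\Big\},\qquad q(t):=\frac{\Delta(t)}{\Delta(t)+1-\Gamma(t)}\quad(0<t<\rho),$$
and $q(0):=0$. Since $\Delta\le2b$ and $|\Gamma|\le3b$, we have $\rho>0$ and $q(t)\to0$ as $t\to0$. If $\Gamma$ is continuous and $\rho<R$, then $\rho$ is the first root of $\Gamma(t)=1$.

**Theorem 3.1.** *Suppose that (2.1) holds and that $K$ is a complex majorant of $F'$. Let $x_0\in\mathbf B(x^*,\rho)$. Then (1.2) defines a unique sequence, and the errors $t_k:=\|x_k-x^*\|$ satisfy*
$$t_{k+1}\le q(t_k)\,t_k,\qquad \lambda:=\sup_{0\le t\le t_0}q(t)<1.\tag{3.1}$$
*In particular, $x_k\to x^*$ superlinearly, and quadratically if $b(t)=O(t)$. If $q(t)/t$ is nondecreasing, then $\lambda=q(t_0)$ and*
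$$\|x_k-x^*\|\le\lambda^{2^k-1}\|x_0-x^*\|.\tag{3.2}$$

*Proof.* If $x_k=x^*$, then $x_{k+1}=x^*$ by Lemma 2.1. So consider a step from $x=x^*+th$, where $\|h\|=1$ and $0<t<\rho$. For each unit vector $v$, the profile $\zeta_{h,v,0}$ gives
$$\langle F'(x)v,v\rangle\ge\mu\big(1+\zeta_{h,v,0}(t)\big)\ge\mu\big(1-\Gamma(t)\big)>0.$$
By Lemma 2.1, the next iterate $y$ exists and is unique.

Suppose that $y=x^*+rv$ with $r>0$ and $\|v\|=1$. We have $-F(x)-F'(x)(y-x)\in T(y)$ and $-F(x^*)\in T(x^*)$. Monotonicity of $T$ therefore gives
$$r\langle F'(x)v,v\rangle\le\langle tF'(x)h-F(x)+F(x^*),v\rangle=\mu\int_0^t\langle(E_h(t)-E_h(s))h,v\rangle\,ds.$$
Write $h=v\cos\theta+w\sin\theta$ with $w\perp v$ and $\|w\|\le1$, and let $\zeta=\zeta_{h,v,w}$. Then $\langle E_h(s)h,v\rangle=\operatorname{Re}(e^{-i\theta}\zeta(s))$, so
$$r\big(1+\operatorname{Re}\zeta(t)\big)\le t\operatorname{Re}\big(e^{-i\theta}D_\zeta(t)\big)\le t|D_\zeta(t)|.$$
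The same profile occurs on both sides. By the definition of $\Gamma$,
$$1+\operatorname{Re}\zeta(t)\ge|D_\zeta(t)|+1-\Gamma(t).$$
Hence
$$\frac rt\le\frac{|D_\zeta(t)|}{|D_\zeta(t)|+1-\Gamma(t)}\le q(t).$$

On $(0,t_0]$, the function $\Delta$ is bounded and $1-\Gamma$ is bounded away from zero. Thus $\lambda<1$, and (3.1) follows by induction. The rates follow from $q(t)=O(b(t))$. If $q(t)/t$ is nondecreasing and $t_0>0$, then $t_{k+1}\le(\lambda/t_0)t_k^2$, which gives (3.2). ∎

We now evaluate $\Gamma$ under the two conditions of Definition 2.4.

**Theorem 3.2.** *Under (2.1) and the $\omega$-condition, Theorem 3.1 holds with the continuous functions*
$$\Gamma(t)=\delta(0,t)+\frac1t\int_0^t\delta(s,t)\,ds,\qquad q(t)=\frac{\int_0^t\delta(s,t)\,ds}{t\,(1-\delta(0,t))}.$$

*Proof.* Every profile satisfies $|\zeta(t)|\le\delta(0,t)$ and $|D_\zeta(t)|\le t^{-1}\int_0^t\delta(s,t)\,ds$. By the triangle inequality,
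$$\zeta_t(s):=\delta(s,t)-\delta(0,t)\tag{3.3}$$
is a real profile. It satisfies $\zeta_t(t)=-\delta(0,t)$ and $D_{\zeta_t}(t)=-t^{-1}\int_0^t\delta(s,t)\,ds$, so it attains both suprema. ∎

For $\omega(s,t)=|\int_s^tL|$ with $L\ge0$, we have $\delta=\omega$ and
$$\Gamma(t)=\int_0^t\Big(1+\frac ut\Big)L(u)\,du,\qquad q(t)=\frac{\int_0^tuL(u)\,du}{t\big(1-\int_0^tL(u)\,du\big)}.$$
If $L$ is nondecreasing, so is $q(t)/t$, and (3.2) is [10, Theorem 3.3]. The choice $\omega(s,t)=|f'(t)-f'(s)|$ gives the radius and the majorizing sequence of [7]. A center condition is taken into account by lowering $\omega(0,t)$, and a restriction to a smaller ball by lowering $R$.

For the two-sided condition, put
$$n(\sigma,z):=\sqrt{1-2\sigma z+\sigma^2},\qquad 0\le\sigma\le1,\quad-1\le z\le1.$$

**Theorem 3.3.** *Under (2.1) and the $(L_-,L_+)$-condition, Theorem 3.1 holds with the continuous function*
$$\Gamma(t)=\max_{-1\le z\le1}\int_0^t\Big\{c(u)\Big(\frac{uz}t-1\Big)+d(u)\,n\Big(\frac ut,z\Big)\Big\}\,du.\tag{3.4}$$
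*The convergence is quadratic if $L_\pm$ are bounded near $0$. The maximum is attained at $z=-1$ if and only if*
$$\int_0^t\frac u{t+u}\big\{uL_+(u)-(2t+u)L_-(u)\big\}\,du\le0,\tag{3.5}$$
*and in that case*
$$\Gamma(t)=\int_0^t\Big(1+\frac ut\Big)L_-(u)\,du.\tag{3.6}$$

*Proof.* Integration by parts gives $D_\zeta(t)=\int_0^t(u/t)\zeta'(u)\,du$. Thus
$$|D_\zeta(t)|-\operatorname{Re}\zeta(t)=\max_\theta\int_0^t\operatorname{Re}\Big\{\Big(\frac ute^{-i\theta}-1\Big)\zeta'(u)\Big\}\,du.$$
For fixed $\theta$, maximize pointwise over $|\zeta'-c|\le d$. This gives (3.4), with $z=\cos\theta$. Continuity follows by dominated convergence. The rate follows from $b(t)\le\int_0^t(|c|+d)$.

The integral in (3.4) is concave in $z$. Its derivative at $z=-1$ is
$$\int_0^t\frac ut\Big(c(u)-\frac{t\,d(u)}{t+u}\Big)\,du,$$
which is $1/(2t)$ times the left side of (3.5). Its value at $z=-1$ is (3.6). ∎

## 4. Optimality of the convergence ball

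We call a radius *optimal* for a condition if no larger radius guarantees convergence to $x^*$ for all $H$, $F$ and $T$ satisfying that condition. In all examples below, $x^*=0$ and $\mu=1$.

**Theorem 4.1.** *Let $\rho<R$. The radius $\rho$ is optimal for the $\omega$-condition. It is optimal for the $(L_-,L_+)$-condition if (3.5) holds at $t=\rho$. Under the $\omega$-condition, moreover, for each $t\in(0,\rho)$ there is a problem with $t_0=t$ and $t_1=q(t)t$.*

*Proof.* For a real profile $\zeta$, take $H=\mathbb R$, $T=0$ and
$$F(x)=\int_0^x\big(1+\zeta(|s|)\big)\,ds.$$
This odd function satisfies the condition in question, and
$$F'(t)=1+\zeta(t),\qquad F(t)=t\big(1+\zeta(t)-D_\zeta(t)\big).$$
Choose $\zeta=\zeta_\rho$ from (3.3) in the first case, and $\zeta(s)=-\int_0^sL_-$ in the second. In both cases $-\zeta(\rho)-D_\zeta(\rho)=\Gamma(\rho)=1$. Hence $F(\rho)=2\rho F'(\rho)$, and $x_k=(-1)^k\rho$ satisfies (1.2).

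For the last assertion, take $\zeta=\zeta_t$. The step from $t$ then leads to $tD_\zeta(t)/(1+\zeta(t))=-q(t)t$. ∎

In the rest of this section, $L_-$ and $L_+$ are constants with $L_-+L_+>0$, and $R=\infty$. Put
$$N(z):=\int_0^1n(\sigma,z)\,d\sigma,\qquad m(z):=-N'(z)=\int_0^1\frac{\sigma\,d\sigma}{n(\sigma,z)},$$
$$M:=\max_{-1\le z\le1}\Big\{c\Big(\frac z2-1\Big)+dN(z)\Big\}.\tag{4.1}$$
By (3.4), $\Gamma(t)=Mt$. For $z<1$, set $\nu=\sqrt{2-2z}$ and $\Lambda=\ln(1+2/\nu)$. Integration gives
$$m(z)=\nu-1+z\Lambda,\qquad 2N(z)=(1-z)\nu+z+(1-z^2)\Lambda.$$
The function $m$ is convex and strictly increasing, and it tends to $\infty$ as $z\to1$. We shall use the values
$$m(-1)=1-\ln2,\quad m(0)=\sqrt2-1,\quad m(\tfrac12)<0.55,\quad 0.641<m(\tfrac23)<0.643,\quad N(\tfrac23)<0.814.\tag{4.2}$$

**Theorem 4.2.** *Assume (2.1) and the $(L_-,L_+)$-condition on $H$, with constants satisfying $L_-+L_+>0$.*

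- *(i) If $M\le0$, then (1.2) converges quadratically to $x^*$ from every starting point.*
- *(ii) If $M>0$, then (1.2) converges quadratically on $\mathbf B(x^*,1/M)$, and the radius $1/M$ is optimal. More precisely, for every $r^*>1/M$ there is a problem in dimension at most two, with $T$ linear and skew, that has a nonconstant periodic Newton sequence in $\mathbf B(x^*,r^*)$.*

The convergence statements follow from Theorem 3.3. For the examples, identify $\mathbb R^2$ with $\mathbb C$. For $A,B\in\mathbb C$, let $[A,B]$ be the real-linear map
$$[A,B](\alpha+i\beta):=\alpha A+i\beta B\qquad(\alpha,\beta\in\mathbb R).$$
Its Gram matrix has diagonal entries $|A|^2,|B|^2$ and off-diagonal entry $\operatorname{Im}(A\bar B)$. Hence $\|[A,B]\|\le1$ if and only if
$$|A|\le1,\qquad|B|\le1,\qquad(1-|A|^2)(1-|B|^2)\ge\big(\operatorname{Im}(A\bar B)\big)^2.\tag{4.3}$$

Fix $z=\cos\theta\in(-1,2/3)$ with $0<\theta<\pi$. Put $S=\sin\theta$, $\Theta=e^{i\theta}$ and $a=m(z)$. For $0\le\sigma\le1$, write $n=n(\sigma,z)$, so that $n^2=(\sigma-z)^2+S^2$, and define
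$$p(\sigma):=\frac{\sigma-z}n,\qquad \kappa(\sigma):=\begin{cases}\sigma/4,&z<0,\\0,&z\ge0,\end{cases}$$
$$U(\sigma):=p+iS\kappa,\qquad V(\sigma):=\kappa(\sigma-z)+\frac{iS}n.$$
For $\sigma>1$, put $U(\sigma):=0$ and $V(\sigma):=-a\bar\Theta+\sigma^{-2}(V(1)+a\bar\Theta)$. For all $\sigma\ge0$, put
$$W(\sigma):=-a\bar\Theta+\int_0^1\tau U(\tau\sigma)\,d\tau.$$
The operator $[U,V]$ will produce an extremal step along one ray. The operator $[U,W]$ will allow us to extend this ray data to the plane.

**Lemma 4.3.** *For all $\sigma\ge0$, we have $\|[U,V]\|\le1$ and $\|[U,W]\|\le1$. For $0\le\sigma\le1$, we have $[U,V](\sigma-\Theta)=n$.*

*Proof.* Let $0\le\sigma\le1$. The last identity is $(\sigma-z)U-iSV=n$, which is immediate. Put $g:=1-\kappa^2n^2\ge3/4$. Then
$$1-|U|^2=\frac{S^2g}{n^2},\qquad1-|V|^2=\frac{(\sigma-z)^2g}{n^2},\qquad\operatorname{Im}(U\bar V)=-\frac{S(\sigma-z)g}{n^2}.$$
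So $[U,V]$ satisfies (4.3).

Next put $P(\sigma):=\int_0^1\tau p(\tau\sigma)\,d\tau$. Then $W=P-az+iS(a+\kappa/3)$ and $\operatorname{Im}(U\bar W)=-SY/n$, where
$$Y:=(\sigma-z)(a+\kappa/3)-\kappa n(P-az).$$
By (4.3), it suffices to prove
$$g\,(1-|W|^2)\ge Y^2.\tag{4.4}$$
The function $p$ increases from $p(0)=-z$ and is at most $1$. Hence $-z/2\le P\le1/2$.

*Case $0\le z<2/3$.* Here (4.4) reads
$$a^2+(P^2-2azP)+a^2(\sigma-z)^2\le1.$$
By convexity in $P$, the middle term is at most $\max\{1/4,\ z^2(1/4+a)\}$. If $z\le1/2$, the left side is at most $2(0.55)^2+1/4<1$. If $z\ge1/2$, it is at most
$$0.643^2+\tfrac49(0.893)+\tfrac49(0.643)^2<0.995.$$

*Case $-1<z<0$.* Put $\xi=-z$. Convexity of $m$ and (4.2) give $0.306\le a\le0.415-0.108\xi$. Therefore
$$\begin{aligned}|W|^2&\le\big(\tfrac12+a\xi\big)^2+(1-\xi^2)\big(a+\tfrac1{12}\big)^2\\&=\tfrac14+a\xi+a^2+(1-\xi^2)\big(\tfrac a6+\tfrac1{144}\big)\\&\le0.5+0.33\xi-0.17\xi^2<\tfrac23.\end{aligned}$$
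The left side of (4.4) is thus at least $1/4$, and it remains to show that $|Y|\le1/2$. Since $\kappa n\le1/2$, we have $Y\ge-|W|/2\ge-1/2$.

For the upper bound, note that $p$ is concave in this case, so $P\ge\xi/6+p/3$. Put $s:=\sigma+\xi$. Since $np=s$ and $n\ge s$,
$$n(P+a\xi)\ge s\big(\tfrac13+\xi(\tfrac16+a)\big).$$
It follows that
$$Y\le s\Big(a-\frac{\sigma\xi}4\big(\tfrac16+a\big)\Big)\le s\,(0.415-0.108\xi-0.118\sigma\xi).$$
If $s\le1$, this is at most $0.415$. If $s>1$, both $\xi$ and $\sigma\xi$ are at least $s-1$, and so $Y\le s(0.641-0.226s)<0.46$. This proves (4.4).

Finally let $\sigma>1$. Then $U=0$. Moreover, $V(\sigma)$ and $W(\sigma)$ are convex combinations of $-a\bar\Theta$ with $V(1)$ and $W(1)$, respectively. Since $a<1$, both have modulus at most $1$. ∎

*Proof of Theorem 4.2.* Only the examples in (ii) remain. If $c/(2d)\le1-\ln2$, the maximum in (4.1) is attained at $z=-1$, and the proof of Theorem 4.1 gives a two-cycle. So assume $c/(2d)>1-\ln2$. We may also assume $r^*\le3/(2M)$.

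*Choice of parameters.* For $0<d_1<d$, let $M_1$ be (4.1) with $d$ replaced by $d_1$. The maximizer $z=\cos\theta$ is determined by
$$m(z)=a:=\frac c{2d_1}.$$
Thus $\theta$ is a continuous, strictly monotone function of $d_1$. Choose $d_1$ close to $d$ so that $M_1>0$, $\rho_1:=1/M_1<r^*$, and $\Theta=e^{i\theta}$ satisfies $\Theta^l=1$ for some positive integer $l$.

We have $M_1/d_1=N(z)-(2-z)m(z)$. As a function of $z$, this expression has derivative $-(2-z)m'(z)<0$, and by (4.2) it is negative at $2/3$. Hence $-1<z<2/3$, and Lemma 4.3 applies.

*Construction of $F$.* In what follows, $U,V,W$ are evaluated at $\sigma=r/\rho_1$. Define $\psi,\eta:[0,\infty)\to\mathbb C$ by
$$\psi(0)=0,\quad\psi'(0)=1,\quad\psi''=c+d_1\Theta U,\qquad\eta(0)=0,\quad\eta'=d_1\Theta(V-W).$$
Then
$$(\psi/r)'=\int_0^1\tau\psi''(\tau r)\,d\tau=c+d_1\Theta W.$$
The function $\eta'$ is continuous, smooth on $[0,\rho_1]$, and a constant multiple of $r^{-2}$ for $r\ge\rho_1$. Consequently $\eta'$ and $(r\eta)''$ are bounded.

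For $\varepsilon>0$, choose a smooth real function $\chi$ of period $2\pi/l$ with
$$\chi(0)=0,\qquad\chi'(0)=1,\qquad-\varepsilon\le\chi'\le1,\qquad|\chi|\le\varepsilon.$$
For $\chi'$ one may take a narrow bump at $0$, balanced by a shallow negative part. Set
$$F(re^{i\varphi}):=e^{i\varphi}\big(\psi(r)+ir\chi(\varphi)\eta(r)\big).$$
In the orthonormal frame $(e^{i\varphi},ie^{i\varphi})$, the derivative $F'(re^{i\varphi})$ is
$$\big[\psi'+i\chi\,(r\eta)',\ \ \psi/r+(\chi'+i\chi)\eta\big].$$
It tends to $I$ as $r\to0$, uniformly in $\varphi$. Thus $F$ is of class $C^1$, with $F(0)=0$ and $F'(0)=I$. Along each ray, $F'$ is Lipschitz, and almost everywhere, in the same frame,
$$\partial_rF'-cI=d_1\Theta\big\{(1-\chi')[U,W]+\chi'[U,V]\big\}+\chi\,[\,i(r\eta)'',\,i\eta'\,].$$
By Lemma 4.3, the norm of the right side is at most $d_1+C\varepsilon$, with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so small that this is at most $d$. Integration in $r$ shows that $F'$ satisfies the $(L_-,L_+)$-condition on the whole plane.

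*The orbit.* Let $x_k:=\rho_1\Theta^k$. On the ray $\varphi=0$, we have $\partial_rF'=G(r):=cI+d_1\Theta[U,V]$. By Lemma 4.3,
$$\begin{aligned}F(x_0)+F'(x_0)(x_1-x_0)&=x_1+\int_0^{\rho_1}G(r)(x_1-r)\,dr\\&=x_1+\rho_1^2\int_0^1\{c(\Theta-\sigma)-d_1n\Theta\}\,d\sigma\\&=\big(1-\rho_1M_1+\tfrac i2\rho_1cS\big)x_1=\tfrac i2\rho_1cS\,x_1.\end{aligned}$$
Define $T(x):=-\frac i2\rho_1cS\,x$. This map is linear and skew, hence maximal monotone, and (1.2) holds for $k=0$. Both $F$ and $T$ commute with multiplication by $\Theta$, so (1.2) holds for every $k$.

Each step is uniquely determined. Indeed, taking $z=-1$ in (4.1) gives $M\ge\frac32L_-$. Since $\rho_1<3/(2M)$, for unit vectors $v$ we obtain $\langle F'(x_k)v,v\rangle\ge1-L_-\rho_1>0$. Thus $(x_k)$ is the Newton sequence from $x_0$. It is periodic and nonconstant, and $|x_k|=\rho_1<r^*$. ∎

The skew map $T$ can be absorbed into $F$ without affecting the hypotheses. The radius $1/M$ is therefore optimal already for nonlinear equations.

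## 5. Uniqueness ball of the solution

**Theorem 5.1.** *Suppose that (2.1) holds and that $K$ is a complex majorant of $F'$. Let $r\le R$, and assume that $t+\int_0^t\zeta(s)\,ds>0$ for all $t\in(0,r)$ and all real profiles $\zeta$. Then $x^*$ is the only solution of (1.1) in $\mathbf B(x^*,r)$.*

*Proof.* If $x^*+th$ were a solution with $\|h\|=1$ and $0<t<r$, monotonicity of $T$ would give
$$0\ge\langle F(x^*+th)-F(x^*),h\rangle\ge\mu\Big(t+\int_0^t\zeta_{h,h,0}(s)\,ds\Big)>0.\qquad∎$$

Under the $(L_-,L_+)$-condition, the assumption becomes $\int_0^t(t-u)L_-(u)\,du<t$ for $0<t<r$. This gives the radius of [10, Theorem 4.1] with $L_-$ in place of $L$, whatever the size of $L_+$.

## 6. Applications

Assumption (2.1) remains in force.

### 6.1. The classical Lipschitz conditions

**Corollary 6.1.** *Let $0<L_0\le L$. Suppose that $\|E_h(t)\|\le L_0t$ and $\|E_h(t)-E_h(s)\|\le L(t-s)$ for all unit vectors $h$ and $0\le s<t<R$. Put*
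$$\tilde L:=L-\frac{(L-L_0)^2}{L+L_0},\qquad\rho^*:=\frac2{2L_0+\tilde L}=\frac{2(L+L_0)}{L_0(5L+L_0)}.$$
*If $t_0=\|x_0-x^*\|<\min\{R,\rho^*\}$, then (3.2) holds with*
$$\lambda=\frac{\tilde Lt_0}{2(1-L_0t_0)}.$$
*If $\rho^*<R$, this radius is optimal, even when $\mu^{-1}F'$ is required to be $L$-Lipschitz on the whole ball.*

*Proof.* Take $\omega(0,t)=L_0t$, and $\omega(s,t)=L|t-s|$ for $s,t>0$. A chain from $s$ to $t$ costs at least $L|t-s|$ if it avoids $0$, and at least $L_0(s+t)$ otherwise. Hence
$$\delta(s,t)=\min\{L|t-s|,\ L_0(s+t)\},\qquad\int_0^t\delta(s,t)\,ds=\frac{\tilde Lt^2}2.$$
Now apply Theorems 3.2 and 4.1. The example in Theorem 4.1 has the $L$-Lipschitz derivative $1+\zeta(|x|)$. ∎

If $L_0<L$, then $\tilde L<\min\{L,3L_0\}$, so $\rho^*$ exceeds both $2/(2L_0+L)$ and $2/(5L_0)$. For $L=3L_0$, both of those radii equal $0.4/L_0$, while $\rho^*=0.5/L_0$.

### 6.2. Two-sided Lipschitz constants

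**Corollary 6.2.** *Consider the $(L_-,L_+)$-condition on $H$, with constants satisfying $L_-+L_+>0$.*

- *(i) If $L_->0$, the optimal radius equals $2/(3L_-)$ if and only if*
$$\frac{L_+}{L_-}\le\frac{3-2\ln2}{2\ln2-1}=4.177\ldots.$$
*Otherwise it is strictly smaller.*
- *(ii) If $L_-=0$, the optimal radius is $C_0/L_+$, where*
$$C_0=\frac2{\max_z\{z/2-1+N(z)\}}\approx12.1.$$
- *(iii) Convergence from every starting point is guaranteed if and only if*
$$\frac{L_+-L_-}{L_++L_-}\ge\max_z\frac{2N(z)}{2-z}\approx1.221.$$

*Proof.* The expression maximized in (4.1) is concave in $z$. At $z=-1$, it has value $\frac32L_-$ and derivative $c/2-d(1-\ln2)$. Hence $M=\frac32L_-$ exactly when this derivative is nonpositive, and $M>\frac32L_-$ otherwise. This gives (i) by Theorem 4.2. Part (ii) is the case $c=d=L_+/2$, and the inequality in (iii) is equivalent to $M\le0$. ∎

In (i) with $L_+\ge L_-$, and in (ii), the theorem of [10] gives only $2/(3L_+)$. The gain is therefore a factor of up to $4.177\ldots$ in the range of the inequality in (i), and a factor of about $18$ in (ii).

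### 6.3. The $L$-average condition and the $\gamma$-condition

**Corollary 6.3.** *Let $L$ be nonnegative and nondecreasing, and let $\bar r\le R$ satisfy (1.3). Suppose that, for all unit vectors $h$ and $0\le s<t<R$,*
$$\Big\|E_h(t)-E_h(s)-\Big(\int_s^tL\Big)I\Big\|\le2\int_s^tL.\tag{6.1}$$
*Then (1.2) converges quadratically on $\mathbf B(x^*,\bar r)$. In particular, for $L(u)=2\gamma/(1-\gamma u)^3$ and $R=1/\gamma$, it converges on the ball of radius $(5-\sqrt{17})/(4\gamma)$.*

*Proof.* Condition (6.1) is the $(L,3L)$-condition, for which the integrand in (3.5) is nonpositive. So (3.6) holds with $L_-=L$. As $L$ is nondecreasing, $\Gamma$ is strictly increasing wherever it is positive. Hence (1.3) gives $\rho\ge\bar r$. For the stated $L$, the equation $\Gamma(t)=1$ becomes $2(\gamma t)^2-5\gamma t+1=0$. ∎

The hypothesis of [10, Theorem 3.3] implies (6.1) by the triangle inequality. Thus the radius of that theorem survives when $F'$ is allowed to increase three times as fast.

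**Example 6.4.** Let $H=\mathbb R^l$ and
$$F(x)=Ax+(e^{x_j}-1)_{j=1}^l,$$
where $A$ is skew. Let $T$ be any maximal monotone operator with $0\in T(0)$. Take $x^*=0$ and $\mu=1$.

Along a coordinate axis, $\|E_h(t)-E_h(s)\|=e^t-e^s$. Every valid $\omega$ therefore satisfies $\delta(s,t)\ge|e^t-e^s|$, and so
$$\Gamma(\tfrac12)\ge\int_0^{1/2}(1+2u)e^u\,du=1.$$
No $\omega$-condition can give a radius larger than $1/2$.

On the other hand, for $u<1$ the entries of $E_h'(u)=\operatorname{diag}(h_je^{uh_j})$ lie in $[-e^{-u},e^u]$. So we may take $R=1$, $L_-(u)=e^{-u}$ and $L_+(u)=e^u$. Condition (3.5) becomes
$$\int_0^1\sigma\Big(\sinh\sigma t-\frac{\cosh\sigma t}{1+\sigma}\Big)\,d\sigma\le0.$$
The left side increases with $t$. Using $\cosh\sigma\ge1+\sigma^2/2$, its value at $t=1$ is at most
$$e^{-1}-\tfrac{17}{12}+\tfrac32\ln2<0.$$
Hence (3.6) applies and gives
$$\Gamma(t)=1+\frac{1-(1+2t)e^{-t}}t<1\qquad(0<t<1).$$
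Thus (1.2) converges quadratically on $\mathbf B(0,1)$, whose radius is twice the best that an $\omega$-condition can provide.
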